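\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont,physics}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Sparse spot checks cannot tell bounded quantum memory from classical history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martingale methods certify a history-dependent quantum source one measured round at a time. They do not cover joint measurements on several rounds, or on a quantum system kept by an adversary. Here, we show that a bound on the quantum memory of the source reduces this setting to a classical one. Consider a sequential source with $q$ qubits of memory, unlimited classical memory, and an input of $m\le q$ qubits that may be entangled with a reference. Suppose that $k$ of its $N$ outputs are sampled uniformly, independently of the input and without informing the source. We prove that $N=\widetilde O(k^3(m+1)q/\epsilon^4)$ rounds suffice to replace the source, within error $\epsilon$ in the diamond norm of the sampled channel, by a device that measures its input once and then emits a product state. The measurement depends on neither the input nor the sample, and the bound does not depend on the output dimension. For $\log_2q\le m\le q/2$, we show that $\Omega(kmq/\log q)$ rounds are necessary at small constant error. Consequently, in any collision model of a $q$-qubit system, a random probe carries only a record of one fixed measurement once there are $\widetilde O(q^2)$ probes, at constant accuracy. This is optimal up to logarithms. General theorems on quantum Darwinism require exponentially many probes.
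\end{abstract}

\maketitle

\section{Introduction}

A certificate for a quantum source is only as reliable as the model under which it was proved. Many protocols are easy to analyze when the source has a classical history: some variable $\lambda$ records every drift and feedback decision, and the outputs form a product state once $\lambda$ is given. Real sources can also store quantum information. Their outputs may then be entangled with one another and with a system held by an adversary.

We prove that a source with bounded quantum memory behaves like one with classical history, as long as only a sparse random sample of its outputs is examined and the sample is hidden from the source. For $q$ qubits of memory, $m\le q$ input qubits, and $k$ sampled rounds, error $\epsilon$ is reached whenever
\begin{align}\label{eq:main}
N\ge C\,\frac{k^3(m+1)\,q}{\epsilon^4}\,\ln^3\!\Big(\frac{2k(m+1)}{\epsilon}\Big),
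\end{align}
with $C$ a universal constant. The error is measured against all joint measurements on the sample and on a reference for the input. One classical source serves for all inputs and samples.

Navarro and Zambrano~\cite{NZ} showed how spot checks certify linear properties of a history-dependent source, following related work on tomography and classical shadows~\cite{Z1,Z2}. They accommodate entangled sequences by conditioning each state on the outcomes already observed. This requires each tested system to be measured before the next one is tested. It excludes swap tests, Bell sampling, and the other collective measurements used for nonlinear properties.

Some restriction on the source is needed to go further. In the totally antisymmetric state of $d$ qudits, every pair is at trace distance at least $1/2$ from the separable states~\cite{CKMR}. Viewing one qudit as a reference, a channel can therefore spread $m$ input qubits over $2^m-1$ outputs so that each remains far from separable with the reference.

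Existing results avoid this example in one of two ways. The first is to pay a power of a dimension. Trace-norm de Finetti theorems, and the general reductions of non-i.i.d.\ learning built on them, pay a power of the output dimension~\cite{CKMR,FKMO}. In quantum Darwinism~\cite{Zurek}, Brand\~ao, Piani, and Horodecki~\cite{BPH} and Qi and Ranard~\cite{QR} showed that most fragments of any environment see only the outcome of a single measurement on the system. Their bounds need a number of fragments polynomial in $2^m$. The second way is to restrict the test. Logarithmic dependence on dimension is known for one-way local measurements~\cite{BCY,BH}, and Jeronimo, Wu, and Xu recently obtained it for all measurements with positive partial transpose~\cite{JWX}.

Nevertheless, neither route explains how a many-qubit source becomes classical against unrestricted tests in a reasonable time. Sequential emission~\cite{Schoen} supplies the missing structure. For a $q$-qubit system that meets independent probes one at a time, and an input fixed before a probe is selected, Eq.~\eqref{eq:main} lowers the required number of probes from $2^{O(q)}$ to $O(q^2\log^3q)$ at constant error. We also give a model that needs $\Omega(q^2/\log q)$ probes.

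The proof cuts the run into blocks and repeatedly makes approximate copies of the outputs inside each block. The copying map is a version of the forging channel of Ref.~\cite{JWX}, and iterating it with geometrically decreasing errors is also their idea. We apply it to all blocks at once, so that its transposition becomes global and the tests need no restriction. The resulting error is the entropic quantity behind the conditional entanglement of mutual information, recently shown to be faithful independently of dimension~\cite{CEMI1,CEMI2}. That result gives a separable approximation for one marginal at a time, whereas a classical source requires one approximation for all marginals together. The main new difficulty is the reference, which cannot be copied. We carry along a family of possibly incompatible extensions to the reference, one for each choice of copies, and eliminate them once there are enough copies.

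Section~\ref{sec:model} defines the model, and Section~\ref{sec:bounds} proves the simulation theorems. Section~\ref{sec:app} applies them to certification and to collision models. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} concludes.

\section{Source model and classical simulation}\label{sec:model}

All Hilbert spaces are finite dimensional, entropies are in nats, and subscripts on states denote marginals.

A \emph{source with $q\ge1$ qubits of memory} first loads an input of $m\le q$ qubits into a memory $M$ of dimension $2^q$. In round $t=1,\dots,N$ it applies a quantum instrument from $M$ to $MA_t$ and emits $A_t\cong\mathbb C^d$. The instrument may depend on $t$ and on all earlier classical outcomes. Neither $d$ nor the size of the classical record is restricted. We write $\cS$ for the resulting channel from the input to $A_1\cdots A_N$.

A \emph{classical-history source} is a channel
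\begin{align}\label{eq:classical}
\cC(\rho)=\sum_\lambda\tr(M_\lambda\rho)\,\sigma^\lambda_1\otimes\cdots\otimes\sigma^\lambda_N,
\end{align}
where $\{M_\lambda\}$ is a POVM. These are exactly the channels with a fully separable Choi operator, so they form a compact convex set.

The experimenter draws a uniformly random $k$-element set $T\subseteq[N]$. The draw is independent of the input and is not revealed to the source. She keeps $T$ and the corresponding systems, which defines the channel $\mathcal T_k(\rho)=\Ex_T\ketbra{T}\otimes\rho_T$. We compare sources by
\begin{align}
d_k(\cS,\cC)=\tfrac12\norm{\mathcal T_k\circ(\cS-\cC)}_\diamond .
\end{align}

We use only one consequence of bounded memory. Say that a state on $EA_1\cdots A_N$ obeys an \emph{area law with constant $\mu$} if it is a mixture of states that each satisfy
\begin{align}\label{eq:area}
I(A_{\mathcal I}:A_{[N]\setminus\mathcal I})\le\mu\quad\text{for every interval }\mathcal I\subseteq[N].
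\end{align}
The side system $E$ does not appear in this condition.

The output of a source obeys an area law with $\mu=3q$. To see this, purify the input with a reference $E_0$, and condition on the Kraus operator applied in each round. The conditional state of $E_0A_1\cdots A_NM$ is pure, with Schmidt rank at most $2^q$ across every cut in this ordering. An interval is bounded by two cuts, so its entropy is at most $2q\ln2$. Its mutual information with any other system is thus at most $4q\ln2\le3q$. Here $E$ may be any part of the reference and the final memory.

\section{Simulation bounds}\label{sec:bounds}

Besides standard entropy inequalities and the minimax theorem, we use two published results.

\begin{theorem}[Multivariate Golden--Thompson~\cite{SBT}]\label{thm:GT}
Let $\beta(x)=\frac\pi2(\cosh\pi x+1)^{-1}$, a probability density on $\mathbb R$, and put $z=(1+ix)/2$. For positive definite operators $Z_1,\dots,Z_r$,
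\begin{align}
\ln\tr e^{\sum_i\ln Z_i}\le\int\beta(x)\ln\norm{Z_1^z\cdots Z_r^z}_2^2\,dx .
\end{align}
\end{theorem}

\begin{theorem}[Symmetric extensions~\cite{DPS}]\label{thm:DPS}
Suppose that, for every $c$, a multipartite state has an extension to $c$ copies of each party that is invariant under permuting the copies of any one party. Then the state is fully separable.
\end{theorem}

Theorem~\ref{thm:GT} controls one round of copying. Theorem~\ref{thm:DPS} is applied only after infinitely many rounds, which is why $d$ never enters our bounds.

\subsection{Copying the outputs}

Fix $B$ disjoint blocks of $\ell$ times each. Fix also a positive definite state $\omega_E$ on a system $E$ of dimension $D$, and constants $\mu\ge0$ and $\nu\ge\mu+2\ln D$. A \emph{configuration} consists of the following data.
\begin{enumerate}
\item[(i)] For each block $j$, a set $R_j$ of $d$-dimensional registers, partitioned into \emph{pools}. Each register is labeled by a time in block $j$, and all times occur equally often.
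\item[(ii)] A positive definite state $\rho$ on all registers, with $I(R_j:R_{-j})\le\mu$ for each $j$. The index $-j$ stands for all blocks other than $j$.
\item[(iii)] For each choice $\bP=(P_1,\dots,P_B)$ of one pool per block, a positive definite state $\omega^{\bP}$ on $E\bP$ with marginals $\omega_E$ and $\rho_{\bP}$.
\end{enumerate}
The states $\omega^{\bP}$ need not be marginals of a common state.

A \emph{test of order $\kappa$} assigns an operator $0\le W_T\le\id$ on $E\otimes(\mathbb C^d)^{\otimes\kappa}$ to every set $T$ of $\kappa$ times from distinct blocks. To evaluate it, draw a uniform register $u_j\in R_j$ for each $j$ and a uniform $\kappa$-element set $J\subseteq[B]$, all independently. Let $\bP(u)$ be the pools containing the $u_j$, and let $T$ be the set of labels of $u_J=(u_j)_{j\in J}$. The \emph{score} is
\begin{align}
V=\Ex_{u,J}\,\tr\!\big[W_T\,\omega^{\bP(u)}_{Eu_J}\big].
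\end{align}

\begin{lemma}[Copying]\label{lem:copy}
Let $g\ge3$ and $b\ge1$ be integers. Fix a test of order $\kappa$ and a configuration whose pools each have at least $gb$ registers. Then there is a configuration with $g-1$ times as many registers and with score
\begin{align}
V'\ge V-\sqrt{\kappa\nu/(2b)} .
\end{align}
In it, each old pool $P$ is replaced by $g$ pools, of sizes between $|P|-\lceil|P|/g\rceil$ and $|P|$.
\end{lemma}

\begin{proof}
We construct the configuration at random and bound $\Ex V'$.

\emph{Construction.} Draw one number $x$ from $\beta$ and put $z=(1+ix)/2$. Independently for each pool $P$, draw a uniformly random partition into $g$ groups whose sizes differ by at most one. For each group $G$, draw $r$ uniformly from $\{0,\dots,b-1\}$ and a uniform $r$-element set $X\subseteq G$.

The new pool $P'$ associated with $G$ is a fresh copy of the registers $P\setminus G$, with the same labels. Every old register is copied exactly $g-1$ times, so (i) holds and the sizes are as claimed. Identifying $P'$ with $P\setminus G$, define on $XP'$
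\begin{align}
\Gamma_{P'}=\rho_X^{-z}\,\rho_{X\cup(P\setminus G)}\,\rho_X^{-\bar z}.
\end{align}
This operator is positive definite and satisfies $\tr_{P'}\Gamma_{P'}=\id_X$. It is therefore the Choi operator of the channel $Z\mapsto\tr_X[Z^{\mathsf T}\Gamma_{P'}]$.

The sets $X$ are pairwise disjoint. With $\mathbf X$ their union, put
\begin{align}\label{eq:rhoprime}
\rho'=\tr_{\mathbf X}\Big[\rho_{\mathbf X}\bigotimes_{P'}\Gamma_{P'}\Big].
\end{align}
This state is positive definite, and it is obtained from $\rho^{\mathsf T}$ by channels that each act within one block. Global transposition preserves all entropies, so (ii) follows from data processing.

Now choose one new pool $P_j'$ per block. Let $\bP$ be their parent pools, let $X_j$ be the set used for $P_j'$, and write $X=X_1\cdots X_B$ from here on. Abbreviate $\eta=\omega^{\bP}$ and define
\begin{align}\label{eq:ext}
\omega^{\bP'}=\tr_X\Big[\eta_{EX}^{z}\Big(\bigotimes_j\Gamma_{P'_j}\Big)\eta_{EX}^{\bar z}\Big].
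\end{align}
This operator is positive definite. Tracing out $\bP'$ leaves $\eta_E=\omega_E$. Tracing out $E$ instead, and using cyclicity of the trace on $EX$, leaves $\tr_X[\rho_X\bigotimes_j\Gamma_{P_j'}]=\rho'_{\bP'}$. This proves (iii).

\emph{Error for fixed registers.} Fix the partitions, the subsets, the pools $\bP'$, and $J$. Let $u_j'\in P_j'$ be the copy of $u_j\in P_j$. Put
\begin{align}
\tau_0=\bigotimes_{j\in J}\rho_{X_j},\qquad\tau_1=\bigotimes_{j\in J}\rho_{X_ju_j}.
\end{align}
Tracing the other new registers out of Eq.~\eqref{eq:ext} gives
\begin{align}
\omega^{\bP'}_{Eu'_J}=\tr_X\big[\eta_{EX}^z\tau_0^{-z}\,\tau_1\,\tau_0^{-\bar z}\eta_{EX}^{\bar z}\big].
\end{align}
Let $\xi$ be the average of this state over $x$. For $s>0$, apply Theorem~\ref{thm:GT} on $EXu_J$ to the operators $e^{sW_T}$, $\eta_{EX}$, $\tau_0^{-1}$, $\tau_1$, in that order. Bound its left side from below by the Gibbs principle $\ln\tr e^Q\ge\tr(\sigma Q)+S(\sigma)$, with $\sigma=\eta_{EXu_J}$. Bound its right side from above by concavity of the logarithm. The result is
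\begin{align}
s\tr(W_T\eta)-\Delta\le\ln\tr(e^{sW_T}\xi)\le s\tr(W_T\xi)+\frac{s^2}8 .
\end{align}
The last step is Hoeffding's lemma, and
\begin{align}\label{eq:Delta}
\Delta&=\sum_{j\in J}S(u_j|X_j)_\eta-S(u_J|EX)_\eta\nonumber\\
&\le\sum_{j\in J}I(u_j:EP_{-j}|X_j)_\eta .
\end{align}
This inequality, and also $\Delta\ge0$, follow from the chain rule and strong subadditivity. Optimizing over $s$ gives
\begin{align}\label{eq:one}
\tr(W_T\eta)-\tr(W_T\xi)\le\sqrt{\Delta/2}.
\end{align}

\emph{Averaging.} A uniform new register $u_j'$ is obtained by drawing a uniform old register $u_j$, and then a uniform group among the $g-1$ groups of its pool that do not contain it. Hence the left side of Eq.~\eqref{eq:one} averages to $V-\Ex V'$.

Condition on $\bP$ and $J$. The law of $(X_j,u_j)$ is invariant under permutations of $P_j$, we have $u_j\notin X_j$, and $r=|X_j|$ is uniform on $\{0,\dots,b-1\}$. So $(X_j,u_j)$ is distributed as $(\{\pi_1,\dots,\pi_r\},\pi_{r+1})$ for a uniform ordering $\pi$ of $P_j$. By the chain rule,
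\begin{align}
\Ex\,I(u_j:EP_{-j}|X_j)&=\tfrac1b\,\Ex_\pi I(\pi_1\cdots\pi_b:EP_{-j})\nonumber\\
&\le\tfrac1b\big[I(P_j:P_{-j})+I(P_j:E|P_{-j})\big]\nonumber\\
&\le(\mu+2\ln D)/b .
\end{align}
Thus $\Ex\Delta\le\kappa\nu/b$. Concavity of the square root gives $\Ex V'\ge V-\sqrt{\kappa\nu/(2b)}$, and some realization attains this value.
\end{proof}

\subsection{Product states with a side system}

After copying, we will be left with a product state of the blocks. The next lemma limits what a small side system can add to its score. The proof uses an exponential weight in the style of Combes and Thomas~\cite{CT}.

\begin{lemma}\label{lem:conc}
On $E\otimes\mathcal H_1\otimes\cdots\otimes\mathcal H_B$, let $K=\Ex_JF_J-Y$. Here $J$ is a uniform $k$-element subset of $[B]$, the operator $0\le F_J\le\id$ acts on $E$ and the factors in $J$, and $Y$ is Hermitian and acts on $E$. Let $\ket0=\bigotimes_j\ket{0_j}$ be a unit vector, and let $\gamma$ be the largest eigenvalue of the operator $\bra0K\ket0$ on $E$. Then, for every $\theta>0$,
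\begin{align}
\tr_E\bra0e^{\theta K}\ket0\le D\,e^{\theta\gamma+16k^2\theta^2/B}.
\end{align}
\end{lemma}

\begin{proof}
Let $\hat w=\sum_j(\id-\ketbra{0_j})$ count the excited factors. For a unit vector $\ket v$ in $E$ and $0\le s\le\theta$, define
\begin{align}
\psi(s)=e^{a\hat w}e^{sK}\ket{v,0},\qquad a=\frac{\theta-s}{k\theta}.
\end{align}
Then $\psi(0)=\ket{v,0}$ and $\psi(\theta)=e^{\theta K}\ket{v,0}$. Writing $\langle\cdot\rangle$ for the expectation in the normalized vector $\psi(s)$, we have
\begin{align}\label{eq:ode}
\frac d{ds}\ln\norm{\psi}=\mathrm{Re}\,\langle e^{a\hat w}Ke^{-a\hat w}\rangle-\frac{\langle\hat w\rangle}{k\theta}.
\end{align}
Let $\Pi_J=\bigotimes_{j\in J}\ketbra{0_j}$ and
\begin{align}
U_J=e^{a\hat w}F_Je^{-a\hat w}-\bra0F_J\ket0\otimes\id .
\end{align}
Only the $k$ factors in $J$ contribute to the conjugation, and $ak\le1$. Hence $\norm{U_J}_\infty\le e+1<4$. Moreover $\Pi_JU_J\Pi_J=0$, so $|\langle U_J\rangle|\le8\langle\id-\Pi_J\rangle^{1/2}$. Since $\Ex_J(\id-\Pi_J)\le k\hat w/B$, the right side of Eq.~\eqref{eq:ode} is at most
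\begin{align}
\gamma+8\sqrt{\frac{k\langle\hat w\rangle}B}-\frac{\langle\hat w\rangle}{k\theta}\le\gamma+\frac{16k^2\theta}B .
\end{align}
Integrating over $s$ bounds $\norm{\psi(\theta)}$, and hence $\bra{v,0}e^{\theta K}\ket{v,0}$. Summing over an orthonormal basis of $E$ gives the claim.
\end{proof}

\subsection{Simulation of states}

We now combine the two lemmas to obtain one separable state that reproduces the spot checks.

\begin{theorem}[States]\label{thm:state}
Let $\omega$ be a state on $EA_1\cdots A_N$ that obeys an area law with constant $\mu$, and let $\dim E\le2^m$. For $k\ge1$ and $0<\epsilon\le1$, set
\begin{align}
B=\Big\lceil\frac{1600k^2(m+1)}{\epsilon^2}\Big\rceil,\qquad n=\lceil\ln B\rceil,
\end{align}
and $\nu=\mu+2m+1$. If $N\ge129\,k\nu Bn^3/\epsilon^2$, then there is a state $\varsigma$, fully separable over $E,A_1,\dots,A_N$, with $\varsigma_E=\omega_E$ and
\begin{align}\label{eq:state}
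\Ex_T\,\tfrac12\norm{\omega_{ET}-\varsigma_{ET}}_1\le\epsilon ,
\end{align}
where $T$ is a uniform $k$-element subset of $[N]$.
\end{theorem}

\begin{proof}
Divide the first $B\ell$ rounds into $B$ consecutive blocks of length
\begin{align}\label{eq:ell}
\ell=\lfloor N/B\rfloor\ge128\,k\nu n^3/\epsilon^2 .
\end{align}
The set $T$ fails to meet $k$ different blocks with probability at most $k/\ell+k^2/(2B)\le\epsilon/4$. From now on we condition on $T$ meeting $k$ different blocks, and prove Eq.~\eqref{eq:state} with $3\epsilon/4$ in place of $\epsilon$. Such a $T$ consists of a uniform set $J$ of $k$ blocks and an independent uniform time in each.

\emph{Step 1: dual form.} For a test $W$ of order $k$ and a Hermitian operator $Y$ on $E$, put
\begin{align}
f(\sigma)=\Ex_T\tr(W_T\sigma_{ET})-\tr(Y\sigma_E).
\end{align}
Let $h$ be the maximum of $f$ over fully separable states. We will show that, for all $W$ and $Y$,
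\begin{align}\label{eq:dual}
f(\omega)\le h+3\epsilon/4 .
\end{align}
This suffices. The fully separable states form a compact convex set, so Sion's minimax theorem gives one $\varsigma$ with $f(\omega)-f(\varsigma)\le3\epsilon/4$ for all $W$ and $Y$. Since $Y$ is unbounded, $\varsigma_E=\omega_E$. Maximizing over $W$ then gives the trace distance.

Inequality~\eqref{eq:dual} is linear in $\omega$, so we may assume that $\omega$ itself satisfies Eq.~\eqref{eq:area}. Slightly depolarizing every subsystem preserves that condition, so by continuity we may assume $\omega>0$. We also shift $Y$ so that its smallest eigenvalue is zero.

\emph{Step 2: copying with the side system.} Start from the configuration in which each block is one pool and $\omega^{\bP}$ is the corresponding marginal of $\omega$. Its score for $W$ is $f(\omega)+\tr(Y\omega_E)$. Apply Lemma~\ref{lem:copy} $n$ times, with
\begin{align}
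g=4n,\qquad b=\lfloor\ell/(2g)\rfloor\ge\ell/(16n).
\end{align}
Each application shortens a pool by at most $2\ell/g$. All pools therefore keep at least $\ell/2\ge gb$ registers, as the lemma requires. By Eq.~\eqref{eq:ell}, the total loss in score is at most
\begin{align}
n\sqrt{k\nu/(2b)}\le\sqrt{8k\nu n^3/\ell}\le\epsilon/4 .
\end{align}
Each block now has $L=(g-1)^n\ell\ge B\ell$ registers.

For a vector $\bt=(t_1,\dots,t_B)$ with one time from each block, define on $E\otimes(\mathbb C^d)^{\otimes B}$
\begin{align}
K_{\bt}=\Ex_JW_{\{t_j:j\in J\}}-Y .
\end{align}
Let $\bt(u)$ be the labels of $u=(u_1,\dots,u_B)$. Every $\omega^{\bP}$ has marginal $\omega_E$, so the current configuration satisfies
\begin{align}\label{eq:step2}
\Ex_u\tr\!\big[K_{\bt(u)}\,\omega^{\bP(u)}_{Eu}\big]\ge f(\omega)-\epsilon/4 .
\end{align}

\emph{Step 3: eliminating the side system.} Let $D=\dim E$ and $\theta=\sqrt{(m+1)B}/(4k)$. Then
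\begin{align}\label{eq:theta}
\frac{2\ln D}\theta+\frac{16k^2\theta}B\le10k\sqrt{\frac{m+1}B}\le\frac\epsilon4 .
\end{align}
Define an observable on the $B$ registers alone,
\begin{align}
\Psi_{\bt}=\theta^{-1}\ln\!\big(D\,\tr_Ee^{\theta K_{\bt}}\big).
\end{align}
Every $Z\ge0$ satisfies $Z\le D\,\id_E\otimes\tr_EZ$, as one sees by averaging over the $D^2$ Weyl unitaries on $E$. Operator monotonicity of the logarithm therefore gives
\begin{align}\label{eq:KPsi}
K_{\bt}\le\id_E\otimes\Psi_{\bt}.
\end{align}
Evaluating this on a null vector of $Y$ shows that $\Psi_{\bt}\ge0$. Since $K_{\bt}\le\id$, we also have $\Psi_{\bt}\le(1+2\theta^{-1}\ln D)\id\le2\id$. By Eqs.~\eqref{eq:step2} and~\eqref{eq:KPsi},
\begin{align}\label{eq:step3}
\Ex_u\tr(\Psi_{\bt(u)}\rho_u)\ge f(\omega)-\epsilon/4 .
\end{align}
This involves only the single state $\rho$, so the extensions $\omega^{\bP}$ can now be dropped.

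\emph{Step 4: copying without the side system.} Regard $\rho$ as a configuration with trivial $E$, and $\Psi/2$ as a test of order $B$. With trivial $E$, condition (iii) holds for every partition into pools, and the score does not depend on the partition.

For $i=0,1,2,\dots$, merge all pools of each block into one pool, of size $2^iL$. Then apply Lemma~\ref{lem:copy} with $g=3$ and $b=\lfloor2^iL/3\rfloor\ge2^iB\ell/4$. Over all these steps, the left side of Eq.~\eqref{eq:step3} decreases by at most
\begin{align}
2\sum_{i\ge0}\sqrt{\frac{2\nu}{2^i\ell}}\le10\sqrt{\frac\nu\ell}\le\frac\epsilon4 ,
\end{align}
where we used Eq.~\eqref{eq:ell} and $n\ge8$.

At stage $i$, select one register of each label, uniformly and independently. Let $\zeta^{(i)}$ be the averaged state of the selected registers, viewed as a state of $A_1\cdots A_{B\ell}$. Randomly permuting the registers of each label gives a symmetric extension of $\zeta^{(i)}$ with $2^iL/\ell$ copies per party. For each $c$, the states with such a $c$-copy extension form a closed set. By Theorem~\ref{thm:DPS}, any limit point $\zeta$ of the $\zeta^{(i)}$ is fully separable.

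For uniform $\bt$, this state satisfies $\Ex_{\bt}\tr(\Psi_{\bt}\zeta_{\bt})\ge f(\omega)-\epsilon/2$. Hence some pure product state $\sigma=\bigotimes_t\ketbra{\phi_t}$ satisfies
\begin{align}\label{eq:step4}
\Ex_{\bt}\tr(\Psi_{\bt}\sigma_{\bt})\ge f(\omega)-\epsilon/2 .
\end{align}

\emph{Step 5: restoring the side system.} Take $\mathcal H_j=\mathbb C^\ell\otimes\mathbb C^d$ and
\begin{align}
\ket{0_j}=\ell^{-1/2}\!\!\sum_{t\in\text{block }j}\!\!\ket t\ket{\phi_t},\qquad K=\sum_{\bt}\ketbra{\bt}\otimes K_{\bt}.
\end{align}
Then $K$ has the form required in Lemma~\ref{lem:conc}. For a unit vector $\ket v$ in $E$ we have $\bra{v,0}K\ket{v,0}=f(\ketbra v\otimes\sigma)$, with any product state on the leftover rounds. Thus $\gamma\le h$. Jensen's inequality, Lemma~\ref{lem:conc}, and Eq.~\eqref{eq:theta} give
\begin{align}
\Ex_{\bt}\tr(\Psi_{\bt}\sigma_{\bt})\le\frac1\theta\ln\!\big(D\,\tr_E\bra0e^{\theta K}\ket0\big)\le h+\frac\epsilon4 .
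\end{align}
Together with Eq.~\eqref{eq:step4}, this proves Eq.~\eqref{eq:dual}.
\end{proof}

\subsection{Simulation of sources}

Theorem~\ref{thm:state} preserves the marginal on $E$ exactly. This lets us turn the separable state into a channel with no further error.

\begin{theorem}[Sources]\label{thm:source}
There is a universal constant $C$ with the following property. Let $\cS$ be a source with $q$ qubits of memory and $m\le q$ input qubits, and let $k\ge1$ and $0<\epsilon\le1$. If $N$ satisfies Eq.~\eqref{eq:main}, then some classical-history source $\cC$ has $d_k(\cS,\cC)\le\epsilon$.
\end{theorem}

\begin{proof}
Let $E$ be a copy of the input space, and let $\hat\cS$ and $\hat\cC$ be the unnormalized Choi operators. Up to an isometry on the reference, a pure input with reference marginal $\alpha$ produces $\sqrt\alpha\,\hat\cS\sqrt\alpha$. Therefore
\begin{align}
d_k(\cS,\cC)=\max_{\alpha,\{Z_T\}}\Ex_T\tr\!\big[Z_T(\hat\cS-\hat\cC)_{ET}\big],
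\end{align}
where $\alpha$ is a state on $E$ and $0\le Z_T\le\alpha\otimes\id$. The objective is affine in $\cC$ and in $(\alpha,\{Z_T\})$, and both range over compact convex sets. By the minimax theorem, it suffices to find a suitable $\cC$ for each fixed $(\alpha,\{Z_T\})$. By continuity we may assume $\alpha>0$.

The state $\omega=\sqrt\alpha\,\hat\cS\sqrt\alpha$ obeys an area law with $\mu=3q$, so $\nu\le6q$. For large enough $C$, Eq.~\eqref{eq:main} implies the hypothesis of Theorem~\ref{thm:state}. Let $\varsigma$ be the state it provides, and set $\hat\cC=\alpha^{-1/2}\varsigma\,\alpha^{-1/2}$. This operator is fully separable with marginal $\id_E$, so it defines a classical-history source. Finally, $Z_T=\sqrt\alpha\,W_T\sqrt\alpha$ for some $0\le W_T\le\id$. The objective thus equals $\Ex_T\tr[W_T(\omega-\varsigma)_{ET}]\le\epsilon$.
\end{proof}

\section{Applications}\label{sec:app}

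\subsection{Certification with collective measurements}

Consider a protocol that privately samples $k$ rounds uniformly. It may test some of them jointly, store the others, and later pass those to a task in which an adversary uses a quantum system $E$. Call the run a failure if the test accepts and the task then goes wrong.

\begin{corollary}\label{cor:cert}
Suppose that the failure probability is at most $\delta$ for every product state $\sigma_E\otimes\sigma_1\otimes\cdots\otimes\sigma_N$. Let the outputs come instead from a source with $q$ qubits of memory, and let $E$ consist of at most $m\le q$ qubits of the reference and the final memory. If $N$ satisfies Eq.~\eqref{eq:main}, then the failure probability is at most $\delta+\epsilon$.
\end{corollary}

\begin{proof}
The failure probability has the form $\Ex_T\tr(W_T\omega_{ET})$ with $0\le W_T\le\id$. It is at most $\delta$ for every fully separable state. Apply Theorem~\ref{thm:state} with $\mu=3q$.
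\end{proof}

Soundness therefore needs to be proved only for independent, nonidentical preparations. For example, on such a sequence the swap operator on two distinct random rounds has mean within $1/(N-1)$ of $\tr\bar\sigma^2$, where $\bar\sigma=\frac1N\sum_t\sigma_t$. Any guarantee about the sampled use rounds that is derived from such purity tests carries over to sources with bounded quantum memory. This is consistent with the impossibility result of Ref.~\cite{Z1}, which concerns averages such as $\frac1N\sum_t\tr\sigma_t^2$.

\subsection{Quantum Darwinism in collision models}

In a collision model, a system $S$ of $q$ qubits interacts once with each of $N$ probes, in order, through arbitrary unitaries. The probes may have any finite dimension. They start in a product state, uncorrelated with $S$ and its reference $E$. This is a source with $m=q$.

\begin{corollary}\label{cor:darwin}
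For $0<\epsilon\le1$ there is an integer $N_*=O\big(q^2\epsilon^{-4}\ln^3(2q/\epsilon)\big)$ such that the following hold in every collision model.
\begin{enumerate}
\item[(i)] If $N\ge N_*$, there are a POVM $\{M_\lambda\}$ on $S$ and probe states $\sigma_t^\lambda$ such that, for every initial state $\psi_{ES}$, the final state $\omega$ satisfies
\begin{align}
\frac1{2N}\sum_t\Big\|\omega_{EA_t}-\sum_\lambda\tr_S(M_\lambda\psi)\otimes\sigma_t^\lambda\Big\|_1\le\epsilon .
\end{align}
\item[(ii)] For every $N$ and every $\psi_{ES}$, fewer than $N_*$ probes have $\omega_{EA_t}$ at trace distance more than $\epsilon$ from the separable states.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:source} with $k=1$ and $m=q$. For (ii), suppose that $N_*$ such probes exist, and discard all others. What remains is a source with $q$ qubits of memory and $N_*$ rounds that contradicts Theorem~\ref{thm:source}.
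\end{proof}

Part (i) expresses objectivity of observables in the sense of Ref.~\cite{BPH}, since the measurement does not depend on the probe. Our error is averaged over probes for each input. References~\cite{BPH,QR} instead allow a different worst-case input for each probe, and that stronger requirement forces exponential $N$ even in collision models. Indeed, let $q-1$ input qubits specify the round in which the remaining qubit is emitted. Then each of $2^{q-1}$ probes receives a perfect qubit for some input.

\section{Sources that stay quantum}\label{sec:lower}

The product $mq$ in Eq.~\eqref{eq:main} is necessary up to logarithms. A source can spend about $\log_2q$ input qubits on about $q$ nonclassical outputs, and then reuse its workspace.

\begin{theorem}[Lower bounds]\label{thm:lower}
In each of the following cases, there is a source $\cS$ with $q$ qubits of memory, $m$ input qubits, and $N\ge k$ rounds such that $d_k(\cS,\cC)\ge0.3$ for every classical-history source $\cC$.
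\begin{enumerate}
\item[(a)] $q\ge8$, $\log_2q\le m\le q/2$, and $N\le kmq/(16\log_2q)$.
\item[(b)] $q\ge2$, $m=0$, $q$ divides $N$, and $N\le(q-1)k(k-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
A workspace of $d$ qubits can store a subset $U\subseteq[d]$. On nonempty subsets, consider the isometry
\begin{align}\label{eq:emit}
\ket U\mapsto\frac1{\sqrt{|U|}}\sum_{x\in U}(-1)^{|\{y\in U:\,y<x\}|}\ket x\otimes\ket{U\setminus\{x\}},
\end{align}
which emits the qudit $\ket x$. Applied $d$ times to $\ket{[d]}$, it emits the totally antisymmetric state and leaves the workspace empty. Any two of these qudits pass the antisymmetric projection with certainty. A separable state passes it with probability at most $1/2$.

(a) Let $d$ be the largest power of two not exceeding $q/2$, so that $m+d\le q$. Split the input into $\lfloor m/\log_2d\rfloor$ qudits. Process them in turn: move a qudit into the workspace by $\ket i\mapsto(-1)^{i-1}\ket{[d]\setminus\{i\}}$, and apply Eq.~\eqref{eq:emit} $d-1$ times. On a maximally entangled input, these $d-1$ outputs and the matching reference qudit are totally antisymmetric. The number of rounds produced in this way is
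\begin{align}
N_0=(d-1)\Big\lfloor\frac m{\log_2d}\Big\rfloor\ge\frac q8\cdot\frac m{2\log_2q}\ge\frac Nk .
\end{align}
Stop early if $N<N_0$, and pad with a fixed state if $N>N_0$. The set $T$ contains one of the antisymmetric rounds with probability at least $1-(1-1/k)^k\ge1-1/e$. For such $T$, the trace distance from every fully separable state is at least $1/2$. Hence $d_k(\cS,\cC)\ge(1-1/e)/2>0.3$.

(b) Take $d=q$ and emit $N/q$ consecutive antisymmetric states. The probability that no two sampled rounds belong to the same one is
\begin{align}
\prod_{i=0}^{k-1}\frac{\max\{N-iq,0\}}{N-i}\le e^{-(q-1)k(k-1)/(2N)}\le1/e .
\end{align}
The claim follows as in (a).
\end{proof}

The isometries in (a) extend to unitary collisions. Taking $m=\lfloor q/2\rfloor$ shows that both parts of Corollary~\ref{cor:darwin} require $N_*=\Omega(q^2/\log q)$ when $\epsilon<0.3$.

\section{Conclusions}\label{sec:end}

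We have shown that, under sufficiently sparse private sampling, a source with bounded quantum memory can be replaced by one measurement followed by product preparations. The replacement holds against collective measurements and a quantum reference, in any output dimension. For a $q$-qubit system observed through one random probe, the worst-case number of collisions needed is $q^2$ up to logarithmic factors, at any fixed error below $0.3$.

The bounds are not tight in the sample size. Without an input, the required number of rounds lies between $k^2q$ and $k^3q$ up to logarithms. We also do not claim that $\epsilon^{-4}$ is optimal, and the proof gives no efficient construction of the classical source.

Finally, our sources do not learn which rounds were sampled, whereas the single-copy guarantees of Ref.~\cite{NZ} allow that feedback. A version with feedback would need a classical simulator that reacts to the test decisions as well, and we leave this open.

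\begin{thebibliography}{99}
\bibitem{NZ} M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913.
\bibitem{Z1} L. Zambrano, Quantum tomography for non-iid sources, arXiv:2602.22057.
\bibitem{Z2} L. Zambrano, Classical shadows for non-iid quantum sources, arXiv:2603.05137.
\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison, and R. Renner, One-and-a-half quantum de Finetti theorems, Commun. Math. Phys. \textbf{273}, 473 (2007).
\bibitem{FKMO} O. Fawzi, R. Kueng, D. Markham, and A. Oufkir, Learning properties of quantum states without the IID assumption, Nat. Commun. \textbf{15}, 9677 (2024).
\bibitem{Zurek} W. H. Zurek, Quantum Darwinism, Nat. Phys. \textbf{5}, 181 (2009).
\bibitem{BPH} F. G. S. L. Brand\~ao, M. Piani, and P. Horodecki, Generic emergence of classical features in quantum Darwinism, Nat. Commun. \textbf{6}, 7908 (2015).
\bibitem{QR} X.-L. Qi and D. Ranard, Emergent classicality in general multipartite states and channels, Quantum \textbf{5}, 555 (2021).
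\bibitem{BCY} F. G. S. L. Brand\~ao, M. Christandl, and J. Yard, Faithful squashed entanglement, Commun. Math. Phys. \textbf{306}, 805 (2011).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Quantum de Finetti theorems under local measurements with applications, arXiv:1210.6367.
\bibitem{JWX} F. G. Jeronimo, P. Wu, and H. Xu, A quantum de Finetti theorem for full LOCC, arXiv:2612.22902.
\bibitem{Schoen} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, Sequential generation of entangled multiqubit states, Phys. Rev. Lett. \textbf{95}, 110503 (2005).
\bibitem{CEMI1} Conditional entanglement of mutual information is dimension-independent faithful, arXiv:2612.41308.
\bibitem{CEMI2} Exact multiplicativity under conjugate pairing: $\mathsf{QMA}(k)$ parallel repetition, channel norms, and entanglement, arXiv:2612.47141.
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, Multivariate trace inequalities, Commun. Math. Phys. \textbf{352}, 37 (2017).
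\bibitem{DPS} A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri, Detecting multipartite entanglement, Phys. Rev. A \textbf{71}, 032333 (2005).
\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Commun. Math. Phys. \textbf{34}, 251 (1973).
\end{thebibliography}

\end{document}
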